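# Sharp Exponents for Noise Annealing in Semi-Dual Optimal Transport: Rough Manifolds, Normal Identifiability, and the Limits of Map Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data on a smooth low-dimensional manifold, Chu, Choi and Kwon (2026) show that the semi-dual objective identifies the tangential part of a transport map. They also show, without rates, that smoothing recovers the whole map when the limiting potential is differentiable, and that the objective can become ill-conditioned when no Monge map exists. We find the best exponents these statements can have. Let the source lie on a $C^{1,\alpha}$ manifold of dimension $m<d$, let the target have a density on $\mathbb R^d$, and set
$$\gamma_*=\frac md\cdot\frac{1-\alpha}{1+\alpha}.$$
For $\gamma>\gamma_*$, no source has map error $O(\varepsilon^\gamma)$ or objective curvature $O(\varepsilon^{\gamma-1})$ as the noise level $\varepsilon$ vanishes. For every $0<\gamma<\gamma_*$, we construct an explicit manifold on which both bounds hold for all bounded targets. On this manifold the normal component is identifiable without any smoothing. The exponent vanishes exactly at $C^{1,1}$ regularity, where the curvature has order $1/\varepsilon$.

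## 1. Introduction

Semi-dual neural optimal transport (SNOT) trains a potential $V$ against a map $T$. For a source $\mu$, a target $\nu$ and the cost $c(x,y)=\frac12|x-y|^2$, it solves
$$\sup_{V}\inf_{T}\mathcal L(V,T),\qquad \mathcal L(V,T)=\int\big[c(x,T(x))-V(T(x))\big]\,d\mu+\int V\,d\nu. \tag{1}$$
When $\mu$ is singular, an exact solution of (1) may fail to transport $\mu$ to $\nu$. Choi et al. (2025) remove such *spurious solutions* by adding noise to the source and annealing its level $\varepsilon$.

Chu, Choi and Kwon (2026), henceforth CCK, analyze this scheme for manifold data. Their result on transport *plans* is quantitative, with an exponent that does not deteriorate with the ambient dimension. Their results on *maps* and on *conditioning* are qualitative. We ask how strong these can become, even for the most favorable data manifold.

**What roughness identifies.** On a smooth manifold, a convex potential can have a crease along the data. This leaves the normal component of the recovered map undetermined. A crease cannot follow a manifold whose tangent planes turn fast enough at every scale. We corrugate a smooth graph so that **every convex function is differentiable almost everywhere on it**, with a power-law bound on the oscillation of its gradient (Theorem 3.2).

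**What no manifold can do.** The following count explains the value of $\gamma_*$. A piece of the manifold of size $\ell$ stays within $\ell^{1+\alpha}$ of a tangent plane. If the map has Hölder exponent $\gamma$, we expect its image to have diameter $\ell^{(1+\alpha)\gamma}$. Monotonicity makes the image thinner by a factor $\ell^\alpha$ in the $m$ tangential directions. For $\ell^{-m}$ such images to fill a positive volume, we need
$$-m+m\alpha+d(1+\alpha)\gamma\le0,$$
that is, $\gamma\le\gamma_*$. Theorem 4.1 proves this bound for **every** source on the manifold and **every** target with a density.

**What this means for annealing.** Ill-conditioning is forced by the gap between $m$ and $d$, whether or not a Monge map exists. Moreover, at the terminal noise $\varepsilon_{\rm stat}(N)\propto N^{-1/m}$ that CCK propose for $m\ge3$, the intrinsic dimension cancels:
$$\varepsilon_{\rm stat}(N)^{\gamma_*}\asymp N^{-\frac{1-\alpha}{(1+\alpha)d}}.$$

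The contributions are the following.

- (Theorems 3.2 & 3.3) For all $1\le m<d$ and $\alpha<1$, we construct $C^{1,\alpha}$ manifolds on which (1) has no spurious solutions for any target, and we bound the error of approximate solutions.
- (Theorems 4.1 & 4.3, Corollary 4.4) We show that the critical exponents are $\gamma_*$ for map recovery, $1-\gamma_*$ for curvature blow-up, and $\gamma_*/(1+\gamma_*)$ for approximate solutions.
- (Theorem 5.1 & Corollary 5.2) We give curvature lower bounds at every noise level, of exact order for smooth manifolds, and a lower bound on the map error at $\varepsilon_{\rm stat}(N)$.

## 2. Preliminaries

Throughout, $1\le m<d$ and $q=d-m$. The target $\nu$ is a probability measure on a compact subset $\mathcal Y$ of the closed unit ball. It is *nonsingular* if its absolutely continuous part is nonzero.

For $\alpha\in[0,1]$, a compact $m$-dimensional $C^{1,\alpha}$ manifold $\mathcal M$ is covered by finitely many rotated graphs $F(t)=(t,f(t))$ over cubes of diameter at most $1$, with
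$$\|DF\|\le A,\qquad\|DF(t)-DF(t')\|\le A|t-t'|^\alpha \tag{2}$$
for some $A\ge1$. Here $C^{1,0}$ means $C^1$, and a boundary is allowed. Earlier work is discussed in Appendix D.

**Potentials and recovery maps.** Write $V^c(x)=\min_{y\in\mathcal Y}[c(x,y)-V(y)]$ and
$$\psi_V(x)=\tfrac12|x|^2-V^c(x),\qquad \Delta_V(x,y)=c(x,y)-V(y)-V^c(x)\ge0.$$
The function $\psi_V$ is convex and $1$-Lipschitz. The slack $\Delta_V(x,y)$ equals $\psi_V(x)-\langle x,y\rangle$ plus a function of $y$. A *recovery map* $T_V$ is a Borel selection with $\Delta_V(x,T_V(x))=0$, so $T_V(x)\in\partial\psi_V(x)$. The minimizers of $\mathcal L(V,\cdot)$ are the maps that satisfy this equation $\mu$-a.e. (CCK, Theorem 3.1).

Let $\pi^\star$ be any optimal plan between $\mu$ and $\nu$. We call $(V,T)$, with $V\in C(\mathcal Y)$, an *$\eta$-solution* of (1) if the outer maximization and the inner minimization are each solved to within $\eta$. By Kantorovich duality, this means
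$$\int\Delta_V\,d\pi^\star\le\eta,\qquad\int\Delta_V(x,T(x))\,d\mu\le\eta. \tag{3}$$

**Smoothing and map error.** Let $X\sim\mu$ and $Y\sim\mathcal N(0,I_d)$ be independent, and let $\mu_\varepsilon=\operatorname{Law}(X+\varepsilon Y)$. The reduced objective is
$$\mathcal J_\varepsilon(V)=\int V^c\,d\mu_\varepsilon+\int V\,d\nu.$$
Since $\mu_\varepsilon$ has unbounded support, we allow here upper semicontinuous, $\nu$-integrable potentials $V:\mathcal Y\to[-\infty,\infty)$. Brenier's theorem gives a maximizer $V_\varepsilon$, and $T_\varepsilon=T_{V_\varepsilon}$ is the optimal map from $\mu_\varepsilon$ to $\nu$. Define
$$\operatorname{err}(\varepsilon)=\inf_S\ \mathbb E\,|T_\varepsilon(X+\varepsilon Y)-S(X)|,$$
where $S$ ranges over Borel maps. This is a lower bound for the error relative to any Monge map.

**Curvature.** Perturb $V$ by a linear function, as a skip connection in the network does. Since $\psi_{V+\langle\theta,\cdot\rangle}(x)=\psi_V(x+\theta)$, differentiating the Gaussian kernel gives
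$$\kappa(\varepsilon,V):=-\operatorname{tr}\nabla^2_\theta\,\mathcal J_\varepsilon(V+\langle\theta,\cdot\rangle)\big|_{\theta=0}=\frac1\varepsilon\,\mathbb E\langle Y,T_V(X+\varepsilon Y)\rangle. \tag{4}$$
We put $\kappa(\varepsilon)=\kappa(\varepsilon,V_\varepsilon)$.

For Lipschitz $T_V$, (4) equals $\int\operatorname{tr}\nabla T_V\,d\mu_\varepsilon$. It is therefore comparable to the trace of the amplification term $\int G_\theta^\top\nabla T_\theta\,G_\theta\,d\mu_\varepsilon$ in CCK's Theorem 5.3 whenever $G_\theta G_\theta^\top$ is uniformly bounded above and below.

## 3. Roughness Can Remove Spurious Solutions

We add one corrugation at each scale, cycling through the tangential and the normal coordinates.

**Example 3.1 (Corrugated graph).** Fix $\alpha\in(0,1)$ and $f_0\in C^2(\mathbb R^m;\mathbb R^q)$ with bounded first and second derivatives, for instance $f_0=0$. Let $n$ be a large multiple of $2m$. Mollify the triangle wave $\operatorname{dist}(\cdot,\mathbb Z)$ to obtain a smooth $1$-periodic function $g$ with
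$$|g|\le1,\quad|g'|\le1,\quad\int_0^1|g''|\le4,\quad\big|\{s\in[0,1]:|g'(s)|<1\}\big|\le n^{-d}.$$
For $k\ge1$, define $i(k)\in\{1,\dots,m\}$ and $j(k)\in\{m+1,\dots,d\}$ by $i(k)\equiv k\pmod m$ and $j(k)\equiv k\pmod q$. Set
$$F(t)=(t,f_0(t))+\sum_{k\ge1}n^{-(1+\alpha)k}\,g\big(n^kt_{i(k)}\big)\,e_{j(k)},\qquad\mathcal M=F([0,1]^m). \tag{5}$$
Then $\mathcal M$ is a $C^{1,\alpha}$ graph, within $O(n^{-\alpha})$ of the graph of $f_0$ in $C^1$.

For a convex function $\psi$, write $\operatorname{osc}_\delta\psi(x)=\operatorname{diam}\partial\psi(\bar B(x,\delta))$.

**Theorem 3.2 (Oscillation bound).** *Let $0<\gamma<\gamma_*$, and let $n$ be large enough in terms of $m,d,\alpha,\gamma,f_0$. Let $\mu$ have a bounded density with respect to $\mathcal H^m$ on the manifold (5). Then there is $K<\infty$ such that, for every convex $1$-Lipschitz $\psi:\mathbb R^d\to\mathbb R$,*
$$\int\operatorname{osc}_\delta\psi\,d\mu\le K\delta^\gamma\qquad\text{for all }\delta>0. \tag{6}$$

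The bound is uniform in $\psi$, so it applies to every potential met in training.

**Theorem 3.3 (Full identifiability).** *Let $\mu$ and $\gamma$ be as in Theorem 3.2. For every target $\nu$, the optimal plan is unique and is induced by a map $T_{\rm opt}$. Every $\eta$-solution $(V,T)$ of (1), with $\eta\ge0$, satisfies*
$$\|T-T_{\rm opt}\|_{L^1(\mu)}\le(2K+2)\,\eta^{\gamma/(1+\gamma)}.$$
*In particular, (1) has no spurious solutions.*

For example, take $m=1$ and $\nu$ uniform on the unit ball of $\mathbb R^d$. Then every exact solution of (1) maps the arc-length measure of a curve onto $\nu$, optimally.

**Practical takeaway.** Low dimension alone does not cause off-manifold ambiguity. An arbitrarily $C^1$-small perturbation of a smooth graph removes it for all targets at once.

## 4. The Critical Exponent for Map Recovery and Curvature

### 4.1 A lower bound for every source

**Theorem 4.1 (Universal lower bound).** *Let $\mu$ be any probability measure on a compact $m$-dimensional $C^{1,\alpha}$ manifold, where $0\le\alpha<1$. Let $\nu$ be nonsingular. Then for every $\gamma>\gamma_*$,*
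$$\limsup_{\varepsilon\downarrow0}\frac{\operatorname{err}(\varepsilon)}{\varepsilon^{\gamma}}=\infty,\qquad\limsup_{\varepsilon\downarrow0}\frac{\kappa(\varepsilon)}{\varepsilon^{\gamma-1}}=\infty.$$

The proof shows that a faster rate would make the optimal plan uniformly monotone on sets of nearly full measure. The next statement then forces the target to be singular.

**Proposition 4.2 (A Sard theorem for monotone sets).** *Let $\mathcal M$ be a manifold as in Theorem 4.1, and let $\gamma>\gamma_*$ and $c_0>0$. Suppose that $\Sigma\subset\mathcal M\times\bar B(0,1)$ satisfies*
$$\langle x-x',y-y'\rangle\ge c_0|y-y'|^{1+1/\gamma}\qquad\text{for all }(x,y),(x',y')\in\Sigma. \tag{7}$$
*Then the projection of $\Sigma$ onto the second factor is Lebesgue null.*

Condition (7) makes $y$ a $\gamma$-Hölder function of $x$. That fact alone gives the conclusion only for $\gamma>m/d$. The further factor $(1-\alpha)/(1+\alpha)$ comes from monotonicity.

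### 4.2 Matching rates

**Theorem 4.3 (Rates on the corrugated graph).** *Let $\mu$ and $\gamma<\gamma_*$ be as in Theorem 3.2. There is $C=C(K,d)$ such that, for every target $\nu$ and every $\varepsilon>0$,*
$$\mathbb E|T_\varepsilon(X+\varepsilon Y)-T_{\rm opt}(X)|+\mathbb E|T_\varepsilon(X)-T_{\rm opt}(X)|\le C\varepsilon^\gamma,\qquad\sup_V\kappa(\varepsilon,V)\le C\varepsilon^{\gamma-1}.$$

Thus, for each nonsingular $\nu$ and each $\alpha\in[0,1)$,
$$\sup\big\{\gamma:\ \operatorname{err}(\varepsilon)=O(\varepsilon^\gamma)\text{ for some source on a compact $m$-dimensional }C^{1,\alpha}\text{ manifold}\big\}=\gamma_*.$$
The same holds with $\varepsilon\kappa(\varepsilon)$ in place of $\operatorname{err}(\varepsilon)$. For $\alpha=0$, use Example 3.1 with a small positive Hölder exponent.

The exponent in Theorem 3.3 is sharp in the same sense.

**Corollary 4.4 (Approximate spurious solutions).** *Let $\mu,\nu$ be as in Theorem 4.1, and let $\gamma>\gamma_*$. There is no pair of a map $S$ and a constant $C$ such that $\|T-S\|_{L^1(\mu)}\le C\eta^{\gamma/(1+\gamma)}$ for all $\eta>0$ and all $\eta$-solutions $(V,T)$.*

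**Practical takeaway.** Map-level convergence, as in CCK's Theorem 4.1, can hold with a polynomial rate even for sources of dimension $m\le d-1$, and even at clean data points. For a full-dimensional target its exponent is at most $m/d$, and the best possible exponent decreases as the manifold gets smoother.

## 5. Consequences for Noise Scheduling

Theorem 4.1 gives a lower bound along a sequence of noise levels. The next bounds hold at every level.

**Theorem 5.1 (Curvature at every noise level).** *Let $\mu$ be any probability measure on a compact $m$-dimensional $C^1$ manifold $\mathcal M$, and let $\nu$ be nonsingular.*

1. *There is $c_1>0$ such that $\kappa(\varepsilon)\ge c_1\varepsilon^{m/d-1}$ for all $\varepsilon\in(0,1]$.*
2. *If $\mathcal M$ is $C^{1,1}$, then no optimal plan is induced by a map. Moreover, there is $c_2>0$ such that, for all $\varepsilon>0$,*
$$\operatorname{err}(\varepsilon)\ge c_2,\qquad \frac{c_2}\varepsilon\le\kappa(\varepsilon)\le\frac{\sqrt d}{\varepsilon}.$$

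Part 2 covers the setting of CCK's Theorem 5.1 whenever $m<d$. In that setting, therefore, the differentiability hypothesis of their Theorem 4.1 cannot hold.

**Corollary 5.2 (Map error at the terminal noise).** *Let $\mu,\nu$ be as in Theorem 4.1, with $m\ge3$ and $\varepsilon_{\rm stat}(N)\propto N^{-1/m}$. For every $\zeta>0$,*
$$\operatorname{err}(\varepsilon_{\rm stat}(N))\ge N^{-\frac{1-\alpha}{(1+\alpha)d}-\zeta}\qquad\text{for infinitely many }N.$$

**Practical takeaway.** Stopping at $\varepsilon_{\rm stat}(N)$ gives intrinsic-dimension rates for the plan. It cannot give them for the map, even when the smoothed population problem is solved exactly.

## 6. Conclusion

One exponent, $\gamma_*=\frac md\frac{1-\alpha}{1+\alpha}$, limits identifiability, map recovery and curvature in SNOT from manifold data to a full-dimensional target. Corrugated graphs attain every smaller exponent. For $0<\alpha<1$ we leave open whether $\gamma_*$ itself is attained. The results concern the population objective. They do not address the dynamics of a particular optimizer, and we report no experiments.

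## References

- Alberti, G. and Ambrosio, L. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.
- Anzellotti, G. and Serapioni, R. $C^k$-rectifiable sets. *J. Reine Angew. Math.* 453, 1994.
- Carlier, G., Delalande, A. and Mérigot, Q. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25, 2025.
- Choi, J., Choi, J. and Kwon, D. Overcoming spurious solutions in semi-dual neural optimal transport. *ICML*, 2025.
- Chu, R., Choi, J. and Kwon, D. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110, 2026.
- Conti, S., De Lellis, C. and Székelyhidi, L. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. *Abel Symposia* 7, 2012.
- Ford, W. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
- Gangbo, W. and McCann, R. J. The geometry of optimal transportation. *Acta Math.* 177, 1996.
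- Gigli, N. On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.* 18, 2011.
- Kohn, R. V. An example concerning approximate differentiation. *Indiana Univ. Math. J.* 26, 1977.
- McCann, R. J. and Pass, B. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.* 238, 2020.
- Mérigot, Q. Sharp stability of Brenier maps via quantitative regularity of potentials. hal-05616391, 2026.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- Zajíček, L. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.2

In this subsection, $C$ depends only on $d$ and $f_0$. In particular, **it does not depend on $n$**. Put
$$\ell_k=n^{-k},\qquad s_k=\ell_k^\alpha,\qquad a_k=\ell_k^{1+\alpha},\qquad h_k=2m\ell_k,\qquad\lambda=n^{1-\alpha},$$
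so that $s_k/\ell_k=\lambda^k$. Assume $n^{-\alpha}\le\frac12$.

Let $u_0(t)=(t,f_0(t))$, let $u_k$ be the $k$-th term of the series (5), and let $F_{<l}=\sum_{0\le r<l}u_r$. All of these are defined on $\mathbb R^m$. For $k\ge1$ we have $\|Du_k\|\le s_k$ and $\|D^2u_k\|\le\|g''\|_\infty\lambda^k$. Hence $\operatorname{Lip}(F)\le C$. Splitting the series where $\ell_k\approx|t-t'|$ shows that $F\in C^{1,\alpha}$.

Fix $\psi$ and a Borel selection $p(t)\in\partial\psi(F(t))$. Let $\mathcal Q_k$ be the tiling of $I=[0,1)^m$ by half-open cubes of side $\ell_k$. For $t\in Q\in\mathcal Q_k$, define
$$\omega_k(t)=\operatorname{diam}\partial\psi\big(F(Q)+\bar B(0,a_k)\big),\qquad D_k=\int_I\omega_k.$$
Then $\omega_k\le\omega_r\le2$ for $r\le k$. We will derive a recursion for $D_k$.

For $l\ge1$ and $1\le i\le m$, set
$$b(t,t')=\langle p(t')-p(t),F(t')-F(t)\rangle\ge0,\qquad b_{l,i}(t)=b(t,t+h_le_i)+b(t,t-h_le_i),$$
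$$\mathcal N_{l,i}=\{r:1\le r<l,\ i(r)=i\}.$$
The step $h_l$ is a multiple of $\ell_r$ for $r\ge l$, and it divides $\ell_r$ for $0\le r<l$. So a shift by $h_le_i$ changes only $u_0$ and the terms $u_r$ with $r\in\mathcal N_{l,i}$.

**Lemma A.1 (Tangential increments).**
$$\int_Ib_{l,i}\le Ch_l^2\Big(1+\sum_{r\in\mathcal N_{l,i}}\lambda^rD_r\Big).$$

*Proof.* Write $h=h_l$ and $J=1/h$. Fix $t^0\in I$ with $t_i^0<h$, and put
$$t^j=t^0+jhe_i,\qquad p^j=p(t^j),\qquad v^j=\frac{F(t^{j+1})-F(t^j)}h.$$
Summation by parts gives
$$\frac1h\sum_{j=-1}^{J-1}b(t^j,t^{j+1})=\langle p^J,v^{J-1}\rangle-\langle p^{-1},v^{-1}\rangle-\sum_{j=0}^{J-1}\langle p^j,v^j-v^{j-1}\rangle.$$
The boundary terms are at most $C$. Decompose $v^j=v_0^j+\sum_{r\in\mathcal N_{l,i}}v_r^j$ according to the terms $u_r$. Since $|v_0^j-v_0^{j-1}|\le Ch$, the contribution of $v_0$ is at most $C$.

Fix $r\in\mathcal N_{l,i}$ and a cube $Q\in\mathcal Q_r$ on this line. The indices with $t^j\in Q$ form one full period of $v_r^j$, of length $\ell_r/h$. Summing over them,
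$$\sum(v_r^j-v_r^{j-1})=0,\qquad\sum|v_r^j-v_r^{j-1}|\le s_r\int_0^1|g''|\le4s_r.$$
By the first identity, we may subtract from $p^j$ its value at one of these indices. The contribution of $v_r$ on $Q$ is therefore at most
$$4s_r\,\omega_r|_Q=4\lambda^rh\sum_{t^j\in Q}\omega_r(t^j).$$
Consequently,
$$\sum_{j=0}^{J-1}b_{l,i}(t^j)\le Ch^2\sum_{j=0}^{J-1}\Big(1+\sum_{r\in\mathcal N_{l,i}}\lambda^r\omega_r(t^j)\Big).$$
Integrating over $t^0$ proves the lemma. ∎

To compare chords with tangents, define for $1\le r<l$
$$o_{r,l}(t)=\int_{-h_l}^{h_l}\big|\partial_{i(r)}^2u_r(t+\sigma e_{i(r)})\big|\,d\sigma.$$
Its mean on each cube of $\mathcal Q_r$ is at most $8h_l\lambda^r$, and $\omega_r$ is constant on that cube. Set
$$R_{l,i}=\frac{b_{l,i}}{h_l}+\|D^2f_0\|_\infty h_l+\sum_{r\in\mathcal N_{l,i}}o_{r,l}\,\omega_r,\qquad R_l=\sum_{i=1}^mR_{l,i}.$$
Lemma A.1 gives
$$\frac1{s_l}\int_IR_{l,i}\le C\Big(\lambda^{-l}+\sum_{r\in\mathcal N_{l,i}}\lambda^{r-l}D_r\Big). \tag{8}$$
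Let $\chi_l$ be the indicator of $\{t:|g'(n^lt_{i(l)})|<1\}$. Its mean on each cube of $\mathcal Q_l$ is at most $n^{-d}$.

**Lemma A.2 (Tangents at consecutive scales control all directions).** *If $n$ is large and $k>q$, then on $I$*
$$\omega_k\le C\Big[\frac{R_k}{s_k}+\sum_{l=k-q}^{k-1}\Big(\frac{R_{l,i(l)}}{s_l}+\chi_l\,\omega_l\Big)\Big].$$

*Proof.* Fix $t\in Q\in\mathcal Q_k$. Functions without an argument are evaluated at $t$. Take $x'=F(t')+z$ with $t'\in Q$ and $|z|\le a_k$, and take $p'\in\partial\psi(x')$. Put
$$\xi=p'-p(t),\qquad\Theta=\langle\xi,x'-F(t)\rangle\ge0.$$
Then $|\xi|\le\omega_r$ for all $r\le k$. It suffices to bound $|\xi|$, because $\omega_k\le2\sup|\xi|$.

**Step 1: Tangential components.** For any $t''\in\mathbb R^m$, add the three subgradient inequalities
$$\begin{aligned}\psi(F(t''))&\ge\psi(x')+\langle p',F(t'')-x'\rangle,\\ \psi(x')&\ge\psi(F(t))+\langle p(t),x'-F(t)\rangle,\\ \psi(F(t))&\ge\psi(F(t''))+\langle p(t''),F(t)-F(t'')\rangle.\end{aligned}$$
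The result is
$$\langle\xi,F(t'')-F(t)\rangle\le\Theta+b(t,t'').$$
Take $t''=t\pm h_le_i$ with $1\le l\le k$. The increment of $F$ then equals that of $F_{<l}$. It differs from $\pm h_l\partial_iF_{<l}(t)$ by at most
$$h_l\Big(\tfrac12\|D^2f_0\|_\infty h_l+\sum_{r\in\mathcal N_{l,i}}o_{r,l}\Big).$$
Using $|\xi|\le2$ and $|\xi|\le\omega_r$, we obtain
$$|\langle\xi,\partial_iF_{<l}\rangle|\le\Theta/h_l+R_{l,i}. \tag{9}$$

**Step 2: Eliminating $\Theta$.** Expand $F_{<k}(t')$ to first order about $t$. For $1\le r<k$, the term $u_r$ depends on one coordinate, so its Taylor remainder is at most $\ell_ko_{r,k}$. The remainder of $u_0$ is at most $\frac12\|D^2f_0\|_\infty\ell_kh_k$. The terms $u_r$ with $r\ge k$, together with $z$, contribute at most $5a_k$ to $x'-F(t)$. Hence, by (9),
$$\Theta\le\ell_k\sum_{i=1}^m|\langle\xi,\partial_iF_{<k}\rangle|+\ell_kR_k+5a_k|\xi|\le\tfrac12\Theta+2\ell_kR_k+5a_k|\xi|.$$
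Since $h_l\ge2\ell_k$, inequality (9) becomes
$$|\langle\xi,\partial_iF_{<l}\rangle|\le R_{l,i}+2R_k+5s_k|\xi|\qquad(1\le l\le k). \tag{10}$$

**Step 3: Normal components.** Let $k-q\le l<k$, $i=i(l)$ and $l'=\min(l+m,k)$. The only $r\in[l,l')$ with $i(r)=i$ is $r=l$. Thus
$$\partial_iF_{<l'}-\partial_iF_{<l}=s_l\,g'(n^lt_i)\,e_{j(l)}.$$
If $\chi_l=0$, apply (10) at $l$ and at $l'$, and use $s_l\ge s_{l'}\ge s_k$. If $\chi_l=1$, use $|\xi|\le\omega_l$. In both cases,
$$|\xi_{j(l)}|\le\frac{R_{l,i}}{s_l}+\frac{R_{l',i}}{s_{l'}}+\frac{4R_k}{s_k}+10n^{-\alpha}|\xi|+\chi_l\omega_l.$$
Either $l'=k$, or $l'<k$ and $i=i(l')$. So the second term is dominated by the bracket in the lemma. As $l$ runs over $q$ consecutive integers, $j(l)$ runs over all of $m+1,\dots,d$.

Finally, $\partial_iF_{<k}$ is $e_i$ plus a vector of length at most $C$ in the last $q$ coordinates. So (10) gives, for $i\le m$,
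$$|\xi_i|\le3R_k+5s_k|\xi|+C\sum_{j>m}|\xi_j|.$$
Adding these bounds shows that $|\xi|$ is at most $C$ times the bracket, plus $Cn^{-\alpha}|\xi|$. For large $n$ the last term is absorbed. ∎

*Proof of Theorem 3.2.* Integrate Lemma A.2 and apply (8). Every $r\in\mathcal N_{l,i(l)}$ satisfies $r\le l-m$. So for $k>q$,
$$D_k\le C\Big[\lambda^{q-k}+\sum_{1\le r<k}\lambda^{r-k}D_r+\sum_{l=k-q}^{k-1}\Big(\sum_{1\le r\le l-m}\lambda^{r-l}D_r+n^{-d}D_l\Big)\Big].$$
In the double sum, $l-r\ge m$ and $k-l\le q$. These imply
$$l-r\ge\frac md\,(k-r).$$
Also $n^{-d}\le\lambda^{-(k-l)m/d}$. Hence $E_k=\lambda^{km/d}D_k$ satisfies
$$E_k\le C_0\Big(\lambda^q+\sum_{1\le r<k}E_r\Big),$$
with $C_0\ge2$ independent of $n$ and $\psi$. This also holds for $k\le q$, because $D_k\le2$. By induction, $E_k\le\lambda^q(1+C_0)^k$.

Now $\lambda^{-km/d}=a_k^{\gamma_*}$. Choose $n$ so large that $1+C_0\le n^{(1+\alpha)(\gamma_*-\gamma)}$. Then $D_k\le\lambda^qa_k^\gamma$. For $a_{k+1}<\delta\le a_k$ with $k\ge1$,
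$$\int_I\operatorname{osc}_\delta\psi(F(t))\,dt\le D_k\le\lambda^qn^{2\gamma}\delta^\gamma.$$
For $\delta>a_1$, use $\operatorname{osc}_\delta\psi\le2$. By the area formula, $\mu$ is at most a constant multiple of the image under $F$ of Lebesgue measure on $I$. This proves (6). ∎

### A.2 Proof of Theorem 3.3

We use the following inequality (Ford, 2026, Lemma 2.4). For $y\in\mathcal Y$, $p\in\partial\psi_V(x)$ and $\delta>0$,
$$|y-p|\le\operatorname{osc}_\delta\psi_V(x)+\Delta_V(x,y)/\delta. \tag{11}$$
To check it for $y\ne p$, take $x_1=x+\delta(y-p)/|y-p|$ and $p_1\in\partial\psi_V(x_1)$. Then
$$0\le\Delta_V(x_1,y)\le\Delta_V(x,y)+\langle p_1-y,x_1-x\rangle\le\Delta_V(x,y)+\delta\big(|p_1-p|-|y-p|\big).$$

*Proof of Theorem 3.3.* Letting $\delta\downarrow0$ in (6) shows that every $\psi_V$ is differentiable $\mu$-a.e. Let $V^\star$ be a Kantorovich potential. Every optimal plan is concentrated on $\{\Delta_{V^\star}=0\}$, and hence on the graph of $T_{\rm opt}=\nabla\psi_{V^\star}$.

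Given an $\eta$-solution, apply (11) with $p=\nabla\psi_V(x)$, once with $y=T(x)$ and once with $y=T_{\rm opt}(x)$. By (3) and (6),
$$\|T-T_{\rm opt}\|_{L^1(\mu)}\le2K\delta^\gamma+2\eta/\delta.$$
Take $\delta=\eta^{1/(1+\gamma)}$, or let $\delta\downarrow0$ if $\eta=0$. ∎

## B. Proofs for Section 4

### B.1 From curvature to monotonicity

Let $\mu$ be any compactly supported source. Define
$$w(\varepsilon)=\varepsilon\kappa(\varepsilon),\qquad\Phi(\varepsilon)=\max\mathbb E\langle X+\varepsilon Y,Z\rangle,\qquad\Gamma_\varepsilon(x,y)=\sup_{|v|\le\varepsilon}\Delta_{V_\varepsilon}(x+v,y).$$
The maximum is over couplings of $(X,Y)$ with $Z\sim\nu$.

**Lemma B.1.**

1. *The function $w$ is nondecreasing, $w\le\sqrt d$, and $0\le\Phi(\varepsilon)-\Phi(0)\le\varepsilon w(\varepsilon)$.*
2. *For every $p>1$, $w(\varepsilon)^p\le C_{p,d}\operatorname{err}(\varepsilon)$.*
3. *$\int\Gamma_\varepsilon\,d\pi^\star\le C_d\,\varepsilon w(\varepsilon)$.*
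4. *For all $(x,y),(x',y')\in\mathbb R^d\times\mathcal Y$,*
$$\langle x-x',y-y'\rangle\ge\varepsilon|y-y'|-\Gamma_\varepsilon(x,y)-\Gamma_\varepsilon(x',y').$$

*Proof.* (1) The maximum defining $\Phi(\varepsilon)$ is attained at $Z=T_\varepsilon(X+\varepsilon Y)$. Using this $Z$ at another level $\varepsilon'\ge0$ gives, by (4),
$$\Phi(\varepsilon')\ge\Phi(\varepsilon)+(\varepsilon'-\varepsilon)w(\varepsilon).$$
This yields monotonicity and the upper bound on $\Phi(\varepsilon)-\Phi(0)$. Taking $(X,Z)\sim\pi^\star$ independent of $Y$ gives the lower bound. Also $w\le\mathbb E|Y|\le\sqrt d$.

(2) Projecting onto the unit ball, we may assume $|S|\le1$ in the definition of $\operatorname{err}$. By independence, $w(\varepsilon)=\mathbb E\langle Y,T_\varepsilon(X+\varepsilon Y)-S(X)\rangle$. Apply Hölder's inequality, using that the second factor has norm at most $2$.

(3) Let $u\ge0$ be convex and $|v|\le1$. Then $u(v)$ is at most the mean of $u$ on $B(v,1)\subset B(0,2)$, and so at most $C_d\,\mathbb Eu(Y)$. Apply this to $u(v)=\Delta_{V_\varepsilon}(x+\varepsilon v,y)$. Since $\Delta_{V_\varepsilon}$ vanishes on the graph of $T_\varepsilon$, comparing two couplings of $\mu_\varepsilon$ and $\nu$ gives
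$$\int\mathbb E\,\Delta_{V_\varepsilon}(x+\varepsilon Y,y)\,d\pi^\star=\Phi(\varepsilon)-\int\mathbb E\langle x+\varepsilon Y,y\rangle\,d\pi^\star=\Phi(\varepsilon)-\Phi(0).$$
Now use (1).

(4) We may assume that $y\ne y'$ and that both values of $\Gamma_\varepsilon$ are finite. Write $\Delta=\Delta_{V_\varepsilon}$. For every $x_1$,
$$\langle x_1-x',y-y'\rangle=\Delta(x_1,y')+\Delta(x',y)-\Delta(x_1,y)-\Delta(x',y').$$
Drop the first two terms on the right and take $x_1=x-\varepsilon(y-y')/|y-y'|$. ∎

### B.2 Proof of Proposition 4.2

It suffices to treat one graph satisfying (2). We regard $\Sigma$ as a set of pairs $(t,y)$. Decreasing $\gamma$ preserves (7), with another $c_0$. We may therefore assume that $\tau=(1+\alpha)\gamma$ satisfies
$$\frac md(1-\alpha)<\tau<1-\alpha.$$
We will choose a large integer $J>4$, and then $\Lambda\ge2A$.

Call a nonempty set $P\subset\Sigma$ an *$\ell$-piece* if there is $t_0$ in the cube such that
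$$|t-t_0|\le\ell,\qquad|DF(t_0)^\top(y-y')|\le\Lambda\ell^{\alpha+\tau}\qquad\text{for all }(t,y),(t',y')\in P.$$
The set $\Sigma$, if nonempty, is a $1$-piece.

**Step 1: Pieces have small images.** On an $\ell$-piece,
$$|F(t)-F(t')-DF(t_0)(t-t')|\le2A\ell^{1+\alpha}. \tag{12}$$
Write the diameter of its $y$-projection as $\rho\ell^\tau$. Since $\tau(1+1/\gamma)=1+\alpha+\tau$, (7) and (12) give
$$c_0\rho^{1+1/\gamma}\le2\Lambda+2A\rho.$$
Hence $\rho=o(\Lambda)$ as $\Lambda\to\infty$, uniformly in $\ell$ and in the piece. Given $J$, fix $\Lambda$ so large that every piece has
$$A\rho\le\Lambda/J^2. \tag{13}$$
The linear map $y\mapsto(DF(t_0)^\top y,y_{m+1},\dots,y_d)$ has determinant one. So the $y$-projection of an $\ell$-piece has outer measure at most
$$(\Lambda\ell^{\alpha+\tau})^m(\rho\ell^\tau)^q\le\Lambda^d\ell^{m\alpha+d\tau}.$$

**Step 2: Pieces split into few pieces.** Fix $y_0$ in the $y$-projection of an $\ell$-piece, and put
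$$u=\frac{t-t_0}\ell,\qquad v=\frac{DF(t_0)^\top(y-y_0)}{\Lambda\ell^{\alpha+\tau}}.$$
Then $|u|,|v|\le1$. By (7), (12) and (13), any two points of the piece satisfy $\langle u-u',v-v'\rangle\ge-2/J^2$. Therefore
$$|u-u'|^2+|v-v'|^2\le|(u+v)-(u'+v')|^2+4/J^2.$$
Partition $\bar B(0,2)\subset\mathbb R^m$ into at most $C_mJ^m$ sets of diameter at most $2/J$. Split the piece according to the value of $u+v$. On each nonempty part, $|u-u'|$ and $|v-v'|$ are at most $3/J$.

Let $t_1$ be the $t$-coordinate of a point of such a part. On that part, $|t-t_1|\le3\ell/J$, and
$$|DF(t_1)^\top(y-y')|\le\frac3J\Lambda\ell^{\alpha+\tau}+A\ell^\alpha\rho\ell^\tau\le\frac4J\Lambda\ell^{\alpha+\tau}\le\Lambda\Big(\frac{4\ell}J\Big)^{\alpha+\tau}.$$
The last inequality uses $\alpha+\tau<1$. So every nonempty part is a $(4\ell/J)$-piece.

**Step 3: Counting.** After $k$ splittings, the $y$-projection of $\Sigma$ has outer measure at most
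$$\Lambda^d\big[C_mJ^m(4/J)^{m\alpha+d\tau}\big]^k.$$
Since $m\alpha+d\tau>m$, we can choose $J$ so that the bracket is less than $1$. Let $k\to\infty$. ∎

### B.3 Proof of Theorem 4.1

Suppose that one of the two upper limits is finite. By Lemma B.1(2), with $p$ close to $1$, we have in either case $w(\varepsilon)=O(\varepsilon^{\gamma_1})$ for some $\gamma_1>\gamma_*$. Fix $\gamma_2\in(\gamma_*,\gamma_1)$. By Lemma B.1(3), the function
$$H=\sum_{j\ge0}2^{j(1+\gamma_2)}\,\Gamma_{2^{-j}}$$
is $\pi^\star$-integrable. Thus $\pi^\star$ is concentrated on the union of the sets
$$\Sigma_L=\{(x,y)\in\mathcal M\times\mathcal Y:H(x,y)\le L\},\qquad L=1,2,\dots$$

Take two points of $\Sigma_L$ with $y\ne y'$. Choose a dyadic $\varepsilon\le1$ with
$$\varepsilon^{\gamma_2}\le\frac{|y-y'|}{4L}<(2\varepsilon)^{\gamma_2}.$$
Lemma B.1(4) gives
$$\langle x-x',y-y'\rangle\ge\varepsilon|y-y'|-2L\varepsilon^{1+\gamma_2}\ge\frac\varepsilon2|y-y'|\ge\frac{|y-y'|^{1+1/\gamma_2}}{4(4L)^{1/\gamma_2}}.$$
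By Proposition 4.2, each $\Sigma_L$ has a null $y$-projection. Hence $\nu$ is singular, which is a contradiction. ∎

### B.4 Proof of Theorem 4.3

Condition on $Y$ and apply (6) with $\delta=\varepsilon|Y|$. For every $V$,
$$\varepsilon\kappa(\varepsilon,V)=\mathbb E\langle Y,T_V(X+\varepsilon Y)-T_V(X)\rangle\le K\varepsilon^\gamma\,\mathbb E|Y|^{1+\gamma}.$$
In the same way, $\mathbb E|T_\varepsilon(X+\varepsilon Y)-T_\varepsilon(X)|\le C\varepsilon^\gamma$.

Lemma B.1(3) now gives $\mathbb E\,\Delta_{V_\varepsilon}(X,T_{\rm opt}(X))\le C\varepsilon^{1+\gamma}$. Apply (11) with $p=T_\varepsilon(X)$, $y=T_{\rm opt}(X)$ and $\delta=\varepsilon$. Together with (6), this yields $\mathbb E|T_\varepsilon(X)-T_{\rm opt}(X)|\le C\varepsilon^\gamma$. ∎

### B.5 Proof of Corollary 4.4

Suppose that $S$ and $C$ exist, and put $\beta=\gamma/(1+\gamma)$. The potential
$$\widetilde V(y)=\min_{x\in\mathcal M}[c(x,y)-V_\varepsilon^c(x)]$$
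is continuous. It satisfies $\widetilde V\ge V_\varepsilon$, and $\widetilde V^c=V_\varepsilon^c$ on $\mathcal M$. Thus $\Delta_{\widetilde V}\le\Delta_{V_\varepsilon}$ on $\mathcal M\times\mathcal Y$.

For $v\in\mathbb R^d$, let $T^v(x)=T_\varepsilon(x+\varepsilon v)$. Then
$$\Delta_{V_\varepsilon}(x,T^v(x))=\psi_{V_\varepsilon}(x)-\psi_{V_\varepsilon}(x+\varepsilon v)+\varepsilon\langle v,T^v(x)\rangle.$$
By Jensen's inequality, its expectation at $(x,v)=(X,Y)$ is at most $\varepsilon w(\varepsilon)$. Together with Lemma B.1(3), this shows that $(\widetilde V,T^v)$ is an $\eta(v)$-solution, where $\mathbb E\,\eta(Y)\le(1+C_d)\varepsilon w(\varepsilon)$.

Concavity of $\eta\mapsto\eta^\beta$ and Lemma B.1(2) give
$$w(\varepsilon)^p\lesssim\operatorname{err}(\varepsilon)\lesssim(\varepsilon w(\varepsilon))^\beta.$$
Hence $w(\varepsilon)=O(\varepsilon^{\beta/(p-\beta)})$. As $p\downarrow1$, this exponent tends to $\gamma>\gamma_*$, which contradicts Theorem 4.1. ∎

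## C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Part 1.** Since $\nu$ is nonsingular, there is $\sigma>0$ such that every Borel set of $\nu$-measure at least $1-\sigma$ has volume at least $\sigma$. By Lemma B.1(3), the set $\{\Gamma_\varepsilon\le C_d\varepsilon w(\varepsilon)/\sigma\}$ has $\pi^\star$-measure at least $1-\sigma$. On this set, Lemma B.1(4) shows that
$$|x-x'|\le\varepsilon/2\quad\Longrightarrow\quad|y-y'|\le4C_dw(\varepsilon)/\sigma.$$
Cover $\mathcal M$ by $O(\varepsilon^{-m})$ sets of diameter at most $\varepsilon/2$. We obtain $\sigma\lesssim\varepsilon^{-m}w(\varepsilon)^d$, which is the claim.

**Part 2.** Suppose that $\pi^\star$ is induced by a map $T$. By Lusin's theorem, $\mu$ is concentrated on countably many compact sets $E$, each contained in one graph, on which $T$ is continuous and monotone.

For $F(t)\in E$, put $y=T(F(t))$ and $v=DF(t)^\top y$. Monotonicity and (2), with $\alpha=1$, give
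$$\langle t-t',v-v'\rangle\ge-A|t-t'|^2.$$
So $z=v+(A+1)t$ satisfies $|t-t'|\le|z-z'|$ and $|v-v'|\le(A+2)|z-z'|$.

Split the bounded range of $z$ into $O(\ell^{-m})$ sets of diameter at most $\ell$. On each resulting part of $E$, with $t_0$ one of its parameters, $|DF(t_0)^\top(y-y')|=O(\ell)$. Uniform continuity also gives $|y-y'|=o(1)$ as $\ell\to0$, uniformly over the parts. As in Step 1 of Appendix B.2, the volume of $T(E)$ is at most
$$O(\ell^{-m})\cdot O(\ell^m)\cdot o(1)^q.$$
Thus each $T(E)$ is null and $\nu$ is singular, which is a contradiction.

Now let $Z,Z'$ be conditionally independent draws from $\pi^\star(\cdot\mid X)$, with $(X,Z,Z')$ independent of $Y$. We have just shown that $\mathbb E|Z-Z'|>0$. Let $\widehat Z$ be whichever of $Z,Z'$ has the larger inner product with $Y$. By symmetry of $Y$, we have $(X,\widehat Z)\sim\pi^\star$. Therefore
$$w(\varepsilon)\ge\frac{\Phi(\varepsilon)-\Phi(0)}\varepsilon\ge\mathbb E\langle Y,\widehat Z\rangle=\frac12\mathbb E|\langle Y,Z-Z'\rangle|=\frac{\mathbb E|Z-Z'|}{\sqrt{2\pi}}>0.$$
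Parts (1) and (2) of Lemma B.1 give the remaining bounds. ∎

### C.2 Proof of Corollary 5.2

If the claim fails, then $\operatorname{err}(\varepsilon)=O(\varepsilon^{\gamma_*+m\zeta})$ along the sequence $\varepsilon=\varepsilon_{\rm stat}(N)$. By Lemma B.1(2), $w(\varepsilon)=O(\varepsilon^\gamma)$ along this sequence for some $\gamma>\gamma_*$. Consecutive terms of the sequence have bounded ratio and $w$ is monotone, so the same bound holds for all small $\varepsilon$. This contradicts Theorem 4.1. ∎

## D. Related Works

The closest work is Chu, Choi and Kwon (2026), which builds on Choi et al. (2025). The questions studied here come from its results on tangential identifiability, map-level convergence and curvature amplification.

Whether a source admits a unique optimal map for every target has a classical answer. It does so exactly when it gives no mass to hypersurfaces that are graphs of differences of convex functions (Zajíček, 1979; Gangbo and McCann, 1996; Gigli, 2011). It is also classical that $C^{1,\alpha}$ graphs need not be $C^2$-rectifiable (Kohn, 1977; Anzellotti and Serapioni, 1994). These facts already point to the qualitative part of Theorem 3.3, and our contribution is the rate and its optimality. Similarly, the absence of Monge maps in Theorem 5.1 reflects the known $(d-m)$-dimensional fibers of transport between smooth spaces of unequal dimension (McCann and Pass, 2020).

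Estimates of the form (6) were introduced for Lebesgue measure by Carlier, Delalande and Mérigot (2025), and Mérigot (2026) used them to prove sharp stability of maps. Ford (2026, Theorem 2.2) proves (6) when $\mu(B(x,\delta))\lesssim\delta^{d-1+\gamma}$ with $0<\gamma\le1$. No probability measure on a manifold of dimension $m\le d-1$ satisfies that condition, whereas Theorem 3.2 covers every $1\le m<d$. The passage from (6) to Theorem 3.3 is due to Mérigot and Ford.

Two further ideas are borrowed. Corrugating in successive directions at increasing frequencies comes from the Nash–Kuiper construction; see Conti, De Lellis and Székelyhidi (2012). The coordinate $u+v$ in Proposition 4.2 is the parametrization of monotone sets of Minty (1962); see also Alberti and Ambrosio (1999). To our knowledge, the exponent $\gamma_*$, Theorem 3.2 and Proposition 4.2 are new.
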